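# Mean-variance portfolio selection with random coefficients and state-dependent risk aversion: non-existence of regular Markov closed-loop equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the closed-loop equilibrium problem for continuous-time mean-variance portfolio selection is ill-posed at the classical Black–Scholes solution. In a one-factor market we construct smooth time-independent data, arbitrarily close to constants in $C_b^\infty$, for which no continuous Markov feedback that is uniformly Lipschitz in the state is an equilibrium, however short the horizon. In the complete market driven by one Brownian motion we construct similar data, with a time-dependent risk premium, for which no Markov feedback with bounded state derivatives up to order eight is an equilibrium. In both examples an open-loop equilibrium exists, and a smooth closed-loop equilibrium reappears when either the risk aversion or the risk premium is replaced by its unperturbed constant. The cause is a high-frequency instability that neither perturbation excites alone. Rougher feedbacks and path-dependent feedbacks are not covered.

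## 1 Introduction

The mean-variance criterion does not obey dynamic programming. An investor who foresees this looks for a strategy from which none of her later selves wishes to deviate. In continuous time there are two versions of this notion. In an open-loop equilibrium, later selves keep their control process after a deviation [6]. In a closed-loop equilibrium, they keep their feedback rule [1, 2, 3, 16]. See [5] for a survey.

Closed-loop equilibria were found by Basak and Chabakauri [1] for constant risk aversion. Björk, Murgoci and Zhou [3] let risk aversion depend on current wealth, in a market with constant coefficients. Wang [15] kept risk aversion constant and allowed random coefficients in a complete market. He obtained an affine equilibrium, and showed that it agrees with the open-loop one when the interest rate is deterministic. He also observed that this agreement is special to constant risk aversion, and that the extended HJB method of [2, 3] is hard to carry over to random coefficients.

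This raises the question of whether the two features can be combined: does a closed-loop equilibrium exist when the coefficients are random and risk aversion is a general function of wealth? State-dependent risk aversion also appears among the possible extensions in [10].

The general theory does not answer this. Lei and Pun [9] prove local well-posedness of equilibrium HJB equations under uniform ellipticity; see [17] for global results. Ellipticity fails wherever the factor driving the coefficients is perfectly correlated with the stock, and in a complete market it fails everywhere. The closest negative result known to us is in [18]. It gives a smooth planar problem, with non-exponential discounting and a controlled covariance of rank at most one, that has no continuous equilibrium. Our examples concern the Markowitz problem itself. They are arbitrarily small perturbations of its textbook case, and they work on every horizon.

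We prove the following facts.

(1) There are a smooth risk aversion and a smooth autonomous one-factor market, arbitrarily close to the constant case, with no closed-loop equilibrium among continuous Markov feedbacks that are uniformly Lipschitz in the state (Theorem 3.1). No smoothness of the value function is assumed. The correlation between stock and factor varies with the factor and attains the value one.

(2) In the complete market of [15], under its assumptions on the coefficients, an arbitrarily small smooth dependence of risk aversion on wealth can destroy all Markov equilibria with bounded state derivatives up to order eight (Theorem 3.2). So the obstacle to the HJB method noted in [15] is real: the system may have no solution with bounded smooth feedback, even for a short time.

(3) In both examples each perturbation alone is harmless, and an open-loop equilibrium exists when both are present (Theorem 3.3). Thus the two notions, which agree in [15] for a deterministic interest rate, can differ even as to existence.

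(4) At the classical solution, the linearized system has modes with wealth frequency $k$ and factor frequency $\sqrt k-k$ that grow faster than $e^{k(T-t)/10}$, provided the correlation is close enough to one. A wave in the risk aversion and a wave in the risk premium are each stable, but their interaction excites this mode (Section 3.2).

Several ideas are borrowed. Disproving solvability by testing against concentrated solutions of the adjoint equation is Hörmander's method [7]. For nonlinear versions of Hadamard instability see Métivier [13]. Ill-posedness of Hamilton–Jacobi systems for deterministic Nash games was shown by Bressan and Shen [4]. Lemma 3.4 is an elementary Carleman inequality of the kind used by Nirenberg [14].

Section 2 sets up the model. Section 3 derives the equilibrium system, studies the unstable mode, and then proves the two non-existence theorems and the existence theorem. Section 4 lists what remains open.

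## 2 Preliminary notations and model formulation

Fix $T>0$, and let $W,\bar W$ be independent one-dimensional Brownian motions with their augmented filtration. The interest rate is zero. The stock has volatility one and expected return $\theta(s,Y(s))$. If $u$ is the amount held in the stock, wealth $X$ and the factor $Y$ satisfy

$$dX=u\,[\theta(s,Y)\,ds+dW],\qquad dY=dW+\kappa(Y)\,d\bar W. \tag{2.1}$$

Write $Z=(X,Y)$ and $z=(x,y)$. Starting from $Z(t)=z$, the investor wants to minimize

$$J(u;t,z)=\operatorname{Var}[X(T)]-\gamma(x)\,\mathbb E[X(T)]. \tag{2.2}$$

Following [15], we call $\gamma$ the risk aversion. If $\kappa\equiv0$, we may discard $\bar W$, and the market is complete.

**(H0)** The data $(\gamma,\theta,\kappa)$ are smooth, and they and all their derivatives are bounded.

Let $\|\mathrm{data}\|_j$ be the largest supremum norm of their derivatives of order at most $j$. These norms define the $C_b^\infty$ topology. The *classical data* are $(\gamma,\theta,\kappa)=(2,1,0)$. Other positive constants $\gamma,\theta$ reduce to these by rescaling time, wealth and the factor.

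Consider continuous feedbacks $\pi:[T_0,T]\times\mathbb R^2\to\mathbb R$. We use two classes.

- $\pi\in\mathcal U_{\rm Lip}$ if $|\pi|_{\rm Lip}:=\sup_t|\pi(t,0)|+\sup_t\operatorname{Lip}\pi(t,\cdot)<\infty$.
- $\pi\in\mathcal U_j$ if its $z$-derivatives of order $0,\dots,j$ are continuous and bounded. Their common bound is $|\pi|_j$.

**Definition 2.1.** A feedback $\pi\in\mathcal U_{\rm Lip}$ is a *closed-loop equilibrium* on $[T_0,T]$ if, for all $t\in[T_0,T)$, $z\in\mathbb R^2$ and $\nu\in\mathbb R$,

$$\liminf_{\varepsilon\downarrow0}\frac{J(\pi+\nu I_{[t,t+\varepsilon]};t,z)-J(\pi;t,z)}{\varepsilon}\ge0. \tag{2.3}$$

Here the perturbed feedback is evaluated along the perturbed state.

This is the perturbation of [15], without the restriction to affine feedbacks. An *open-loop equilibrium* [6] is a square-integrable adapted process $u$ satisfying the analogue of (2.3) along its own trajectory. There the moments are conditional on $\mathcal F_t$, $\nu$ is bounded and $\mathcal F_t$-measurable, and the process $u$ is unchanged after $t+\varepsilon$.

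We put $\tau=T-t$ and often use $\tau$ as the time variable. The symbol $\nabla$ refers to $z$. The space $W^{1,2}_2$ consists of functions with one time derivative and two space derivatives in $L^2$. The letter $K$ denotes constants that may change from line to line.

## 3 Closed-loop equilibria near the classical mean-variance problem

### 3.1 The equilibrium system

For $\pi\in\mathcal U_{\rm Lip}$, define

$$g(t,z)=\mathbb E X(T),\qquad m=g-x,\qquad q(t,z)=\operatorname{Var}X(T),\qquad \Sigma=\pi g_x+g_y,$$

$$\mathcal A=\theta\pi\partial_x+\tfrac12\pi^2\partial_{xx}+\pi\partial_{xy}+\tfrac12(1+\kappa^2)\partial_{yy},\qquad B=\theta\partial_x+\pi\partial_{xx}+\partial_{xy}.$$

**Lemma 3.1.** *Let (H0) hold and $\pi\in\mathcal U_{\rm Lip}$.*

*(i) The functions $m,q$ are continuous and locally Lipschitz in $z$, and*

$$|m|+|q|+|\nabla m|+|\nabla q|\le K\tau,\qquad \Big|q-\mathbb E\int_t^T\pi(s,Z(s))^2ds\Big|\le K\tau^2. \tag{3.1}$$

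*Here $K$ grows at most polynomially in $|z|$, and otherwise depends only on $T$, $|\pi|_{\rm Lip}$ and $\|\mathrm{data}\|_1$. If $\pi\in\mathcal U_8$, then $m,q$ are $C^{1,2}$, and their $z$-derivatives of order $0,\dots,8$ are bounded in terms of $T$, $|\pi|_8$ and $\|\mathrm{data}\|_8$.*

*(ii) The functions $g,q$ are $C^{1,2}$ on every open set where $\pi\kappa\ne0$. Wherever they are $C^{1,2}$,*

$$g_\tau=\mathcal Ag,\qquad q_\tau=\mathcal Aq+\Sigma^2+\kappa^2g_y^2, \tag{3.2}$$

*and the quotient in (2.3) converges to*

$$\nu\,[Bq-\gamma Bg+2g_x\Sigma]+\nu^2\,[g_x^2+\tfrac12(q_{xx}-\gamma g_{xx})]. \tag{3.3}$$

*(iii) If $\pi$ is an equilibrium, then $\pi(T,z)=\gamma(x)\theta(T,y)/2$.*

*Proof.* (i) The equation for $Y$ is autonomous, and given $Y$ the equation for $X$ is Lipschitz. Hence in every $L^l$ the state is locally Lipschitz in $z$, and $Z(s)-z=O(\sqrt\tau)$. Now

$$m=\mathbb E\int_t^T\theta\pi\,ds,\qquad X(T)-x=\int_t^T\pi\,dW+\int_t^T\theta\pi\,ds.$$

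In $L^2$, the variable $X(T)-x$ and its difference quotients in $z$ are $O(\sqrt\tau)$. The last integral is within $O(\tau^{3/2})$ of the deterministic quantity obtained by freezing the state at $z$. This gives (3.1). The assertion for $\mathcal U_8$ follows by differentiating the stochastic flow [8, Chapter 2].

(ii) Where $\pi\kappa\ne0$, the operator $\mathcal A$ is locally uniformly elliptic, with continuous coefficients that are Lipschitz in $z$. For such operators the Dirichlet problem on a small cylinder with continuous data has a solution that is $C^{1,2}$ inside [12]. Itô's formula identifies $g$ and $q+g^2$ with such solutions. It also gives (3.2) wherever $g,q$ are $C^{1,2}$.

Let $Z^\varepsilon=(X^\varepsilon,Y^\varepsilon)$ be the perturbed state at time $t+\varepsilon$. By the Markov property, the perturbed cost equals

$$\mathbb E\,q(t+\varepsilon,Z^\varepsilon)+\operatorname{Var}g(t+\varepsilon,Z^\varepsilon)-\gamma(x)\,\mathbb E\,g(t+\varepsilon,Z^\varepsilon). \tag{3.4}$$

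Itô's formula and (3.2) give (3.3). By the moment bounds, paths leaving a fixed neighbourhood contribute $o(\varepsilon)$.

(iii) Put $a=\gamma\theta/2$ and $\Psi=q-\gamma m$, and choose $\nu=a(t,z)-\pi(t,z)$. By (3.1),

$$\operatorname{Var}g(t+\varepsilon,Z^\varepsilon)\le(a^2+K\tau)\varepsilon+o(\varepsilon),\qquad \big|\mathbb E[(\gamma(X^\varepsilon)-\gamma(x))\,m(t+\varepsilon,Z^\varepsilon)]\big|\le K\tau\varepsilon+o(\varepsilon).$$

So (2.3) and (3.4) imply, locally uniformly in $z$,

$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\big[\mathbb E\Psi(t+\varepsilon,Z^\varepsilon)-\Psi(t,z)\big]\ge a(t,z)^2-K\tau. \tag{3.5}$$

Fix $z_0$, let $a_0=a(T,z_0)$, and suppose $b:=(\pi(T,z_0)-a_0)^2>0$. By (3.1), $\Psi(t,z_0)/\tau\to b-a_0^2$ as $\tau\to0$. Hence for small $\sigma$ the function

$$\Psi+(a_0^2-b/2)\tau-|z-z_0|^4$$

has a positive maximum over $\{0\le\tau\le\sigma,\ |z-z_0|\le1\}$. At a maximum point, $\tau>0$ and $|z-z_0|^4\le K\sigma$. There, Itô's formula bounds the left side of (3.5) by $a_0^2-b/2+K\sqrt\sigma$. This contradicts (3.5) as $\sigma\to0$. ∎

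By (3.3), an equilibrium makes the coefficient of $\nu$ vanish wherever $g,q$ are $C^{1,2}$. We write this condition and (3.2) around the classical solution. Set

$$\gamma=2+2\alpha,\quad\theta=1+\beta,\quad\pi=1+p,\quad g=x+\tau+G,\quad q=\tau+2G+2H,$$

$$D=\partial_x+\partial_y,\qquad \ell=\partial_\tau-\partial_x-\tfrac12D^2-\tfrac12\kappa^2\partial_{yy},\qquad \zeta=p+DG+pG_x=\Sigma-1.$$

Then $V=(G,H,p)$ satisfies

$$\mathcal PV=(\beta,-\beta,\alpha+\beta)+\mathcal N,\qquad G=H=0\ \text{ at }\tau=0, \tag{3.6}$$

where

$$\mathcal PV=\big(\ell G-p,\ \ \ell H-DG,\ \ p+DG+G_x+(1+D)H_x\big).$$

With $\mathcal A_1=(\beta+p+\beta p)\partial_x+pD\partial_x+\frac12p^2\partial_{xx}$, the nonlinear terms are

$$\begin{aligned}
\mathcal N_1&=\beta p+\mathcal A_1G,\\
\mathcal N_2&=-\beta p+pG_x+\tfrac12\zeta^2+\tfrac12\kappa^2G_y^2+\mathcal A_1H,\\
\mathcal N_3&=\alpha\beta-(p+\zeta)G_x-\beta H_x-pH_{xx}+\alpha BG.
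\end{aligned} \tag{3.7}$$

Thus $\mathcal N$ is a polynomial, without constant or linear terms, in $\alpha$, $\beta$ and

$$\mathbf j(V)=(p,\,G_x,\,G_y,\,H_x,\,DG_x,\,DH_x,\,G_{xx},\,H_{xx}).$$

It is affine in the last four entries. We write $\mathcal N^0(V)$ for its value when $\alpha=\beta=0$.

### 3.2 An unstable mode and its excitation

Fix an integer $N$, let $k$ be large, and put

$$\eta=k^{-N},\qquad n=\sqrt k-k,\qquad \delta=\frac{(\log k)^2}{k},\qquad \Lambda=\frac k{20}.$$

Below, $c$ denotes absolute exponents, which do not depend on $N$. We assume $N\ge N_0$, where $N_0$ is an absolute constant much larger than the finitely many exponents $c$ that occur. Constants $K$ may depend on $N$ and on other fixed parameters, but not on $k$. They can therefore be absorbed into $k^c$. A quantity is *negligible* if it is $O(k^{-l})$ for every $l$; an example is $e^{-\Lambda\delta/4}$. Unless a space is indicated, $\|f\|$ is the $L^2$ norm of $e^{-\Lambda\tau}f$.

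**Definition 3.1.** The data are *$k$-resonant* on a square $Q\subset\mathbb R^2$ if, on $[0,\delta]\times Q$, either $\kappa\equiv0$ or $\kappa\equiv1/(5\sqrt k)$, and

$$\alpha=\eta\,a_1(\tau)\cos kx+\alpha',\qquad \beta=\eta\,a_2(\tau)\cos ny+\beta'.$$

Here $a_1,a_2:[0,\infty)\to[0,1]$ are continuous and equal $1$ on $[2k^{-3},\infty)$. The $z$-derivatives of $\alpha',\beta'$ of order at most two are bounded by $\eta^3$.

In the rest of this subsection $\kappa$ is one of these two constants. For a frequency $\omega=(\omega_1,\omega_2)$, put

$$\xi=\omega_1+\omega_2,\qquad e=-i\omega_1+\tfrac12\xi^2+\tfrac12\kappa^2\omega_2^2.$$

If $\mathcal PV=f$, eliminating $p$ gives, for the Fourier transforms in $z$,

$$\begin{aligned}
(\partial_\tau+e+i\xi+i\omega_1)\hat G+i\omega_1(1+i\xi)\hat H&=\hat f_1+\hat f_3,\\
(\partial_\tau+e)\hat H-i\xi\hat G&=\hat f_2.
\end{aligned} \tag{3.8}$$

Let $\mu\ne0$ solve

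$$\mu^2+i(\xi+\omega_1)\mu-\xi\omega_1(1+i\xi)=0,$$

and set $\lambda=\mu-e$ and $d=-i\omega_1(1+i\xi)/\mu$. Then

$$(\partial_\tau-\lambda)(\hat G+d\hat H)=\hat f_1+d\hat f_2+\hat f_3. \tag{3.9}$$

Take $\omega^0=(k,n)$, so that $\xi=\sqrt k$. As $k\to\infty$, the equation for $\mu/k$ tends to $\mu_*^2+i\mu_*-i=0$. Its roots are simple. We choose the one with

$$\operatorname{Re}\mu_*=\tfrac12\sqrt{(\sqrt{17}-1)/2}=0.6248\ldots$$

Then

$$\lambda(\omega^0)/k\to\lambda_*:=\mu_*+i-\tfrac12-\tfrac12\kappa^2k,\qquad \operatorname{Re}\lambda_*>0.104.$$

Consequently, for a small absolute $\varepsilon_0>0$, the functions $\lambda,d$ are holomorphic on the complex ball $|\omega-\omega^0|\le\varepsilon_0\sqrt k$, and there

$$\operatorname{Re}\lambda\ge k/10,\qquad |d|\le K\sqrt k. \tag{3.10}$$

Next put $b_1=a_1\cos kx$ and $b_2=a_2\cos ny$. Let

$$\bar V=\operatorname{Re}\big(V_1(\tau)e^{ikx}+V_2(\tau)e^{iny}\big),\qquad V_j=(G_j,H_j,p_j),$$

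solve $\mathcal P\bar V=(b_2,-b_2,b_1+b_2)$ with $G_j(0)=H_j(0)=0$. Let $\Gamma$ be the quadratic part of $\mathcal N$, evaluated at $(b_1,b_2,\mathbf j(\bar V))$. It is a trigonometric polynomial in $z$. Denote its coefficient at $e^{i\omega^0\cdot z}$ by $\frac14(\Gamma_1,\Gamma_2,\Gamma_3)$.

**Lemma 3.2.** *The functions $V_1,V_2$ are bounded uniformly in $\tau\ge0$ and large $k$. Moreover, with $\lambda,d$ evaluated at $\omega^0$,*

$$I:=\int_0^\infty e^{-\lambda\tau}(\Gamma_1+d\Gamma_2+\Gamma_3)\,d\tau\qquad\text{satisfies}\qquad k^2I\to4-\frac{8i}{\lambda_*}\ne0.$$

*Proof.* *Step 1.* The first mode satisfies

$$G_1'=(ik-\tfrac12k^2)G_1+p_1,\qquad H_1'=(ik-\tfrac12k^2)H_1+ikG_1,\qquad p_1=a_1-2ikG_1+(k^2-ik)H_1.$$

In the variable $s=k^2\tau$, the functions $\tilde G=k^2G_1$ and $\tilde H=k^3H_1$ solve

$$\tilde G_s=a_1-\Big(\frac12+\frac ik\Big)\tilde G+\Big(\frac1k-\frac i{k^2}\Big)\tilde H,\qquad \tilde H_s=i\tilde G-\Big(\frac12-\frac ik\Big)\tilde H.$$

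The limiting matrix has the double eigenvalue $-\frac12$, and $a_1=1$ for $s\ge2/k$. Hence

$$|\tilde G_s|+|\tilde H_s|\le Ke^{-s/4},\qquad \tilde G_s\to e^{-s/2}\quad(s>0).$$

In particular $\tilde G,\tilde H$ are bounded, and $\tilde G\to2$ at $\tau=\sigma/k$ for each $\sigma>0$.

For the second mode, $p_2=a_2+w$ with $w=-inG_2$, and

$$G_2'+\big[\tfrac12(1+\kappa^2)n^2+in\big]G_2=2a_2,\qquad H_2'+\tfrac12(1+\kappa^2)n^2H_2=inG_2-a_2.$$

So $V_2$ and $kw$ are bounded, and $kw\to4i$ at $\tau=\sigma/k$.

*Step 2.* The linear part of $\zeta$ is $p_1+ikG_1$ on the first mode and $a_2$ on the second. The second mode does not depend on $x$. Collecting the cross terms in (3.7), we find

$$\begin{aligned}
\Gamma_1&=a_2p_1+[a_2(2ik-k^2)+w(ik-k^2)]G_1,\\
\Gamma_2&=(2a_2+w)ikG_1+[a_2(2ik-k^2)+w(ik-k^2)]H_1,\\
\Gamma_3&=a_1a_2-(2a_2+w)ikG_1-a_2ikH_1+(a_2+w)k^2H_1.
\end{aligned}$$

By the equations for $V_1$, these simplify to

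$$\Gamma_1+\Gamma_3=2a_2G_1'-wk^2(G_1-H_1),\qquad \Gamma_2=2a_2H_1'+w[ikG_1+(ik-k^2)H_1].$$

Dominated convergence gives

$$k^2\int_0^\infty e^{-\lambda\tau}\,2a_2G_1'\,d\tau\to4,\qquad k^2\int_0^\infty e^{-\lambda\tau}\,wk^2G_1\,d\tau\to\frac{8i}{\lambda_*}.$$

The term $wk^2H_1$ contributes $O(k^{-3})$ to $I$, and $d\Gamma_2$ contributes $O(k^{-5/2})$. The limit is nonzero because $\operatorname{Re}\lambda_*>0$. ∎

Now let $V$ solve (3.6) with $k$-resonant data, and suppose $G,H,\nabla G,\nabla H,p$ are bounded by $K$. Put

$$R=V-\eta\bar V,\qquad F=\mathcal PR,\qquad \mathbf j=\mathbf j(R).$$

Expand the polynomial $\mathcal N$. Each monomial contains at most one second derivative, and its other factors are bounded. Therefore

$$|F-\mathcal N^0(R)|\le k^c(\eta^2+\eta|\mathbf j|),\qquad |F-\eta^2\Gamma|\le k^c(\eta^3+\eta|\mathbf j|+|\mathbf j|^2). \tag{3.11}$$

The next lemma says that $R$ cannot be very small.

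**Lemma 3.3.** *Suppose the above holds on $(0,\delta/2)\times Q$, where $Q$ is a square of fixed size with arbitrary centre, and $G,H\in W^{1,2}_2$ there. Then, for large $k$, the norm of $\mathbf j$ on this set satisfies $\|\mathbf j\|>\eta^{5/4}$.*

*Proof.* Let $z_0$ be the centre of $Q$. Take a smooth $\varphi$ supported in the unit disc with $\varphi(0)=1$, and define

$$\Phi(\tau,z)=\frac1{(2\pi)^2}\int\varphi\Big(\frac{\omega-\omega^0}{k^{1/4}}\Big)\,(1,d(\omega),1)\,e^{-\lambda(\omega)\tau}e^{-i\omega\cdot(z-z_0)}\,d\omega.$$

By (3.10), Cauchy's estimates and integration by parts, for every $l$,

$$|\Phi|\le K_l\,k^c\,e^{-2\Lambda\tau}\,(1+k^{1/4}|z-z_0|)^{-l}. \tag{3.12}$$

Choose a smooth cutoff $\chi$ supported in $[0,\delta/2)\times Q$. Let it equal one when $\tau\le\delta/4$ and $z$ lies in the concentric square of half the size. The first two components of $\chi R$ vanish at both ends of the time interval. Thus (3.9) gives

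$$\iint\Phi\cdot\mathcal P(\chi R)\,dz\,d\tau=0.$$

The commutator $\mathcal P(\chi R)-\chi F$ contains only first derivatives of the unknowns. It is supported where $\Phi$ is negligible. Hence $\iint\chi\,\Phi\cdot F$ is negligible.

Suppose $\|\mathbf j\|\le\eta^{5/4}$. Then (3.11), (3.12) and the Cauchy–Schwarz inequality give

$$\eta^2\Big|\int_0^\infty\!\!\int_{\mathbb R^2}\Phi\cdot\Gamma\,dz\,d\tau\Big|\le k^c\eta^{9/4}.$$

The frequencies of $\Gamma$ are $0$, $(\pm2k,0)$, $(0,\pm2n)$ and $(\pm k,\pm n)$. Only $\omega^0$ is within $k^{1/4}$ of $\omega^0$. So the left side equals $\eta^2|I|/4\ge\eta^2/(Kk^2)$, by Lemma 3.2. This is impossible for $N\ge N_0$ and large $k$. ∎

It remains to show that a regular equilibrium would make $R$ small. The following inequality needs no sign condition on eigenvalues.

**Lemma 3.4.** *If $A$ is a complex $2\times2$ matrix and $v\in H^1_0(0,\delta;\mathbb C^2)$, then*

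$$\|v\|\le2\delta(1+\delta|A|)\,\|v'-Av\|.$$

*Proof.* For a scalar function $v$ and any $\rho\in\mathbb C$, we have $\|v\|\le\delta\|v'-\rho v\|$. To see this, apply Duhamel's formula from $\tau=0$ if $\operatorname{Re}\rho\le\Lambda$, and from $\tau=\delta$ otherwise. Now put $A$ in triangular form by a unitary change of basis, and use the scalar inequality twice. ∎

### 3.3 Non-existence in a one-factor market

**Theorem 3.1.** *Every $C_b^\infty$-neighbourhood of the classical data contains time-independent data $(\gamma,\theta,\kappa)$, each equal to its classical value outside $[0,1]$, with the following property. For every $T_0\in[0,T)$, there is no closed-loop equilibrium on $[T_0,T]$ in $\mathcal U_{\rm Lip}$.*

We first prove a quantitative statement. Write $Q_r=z_0+(-r,r)^2$.

**Proposition 3.1.** *Given $N\ge N_0$, $M\ge1$ and $r>0$, the following holds for all sufficiently large $k$. Suppose $\|\mathrm{data}\|_2\le M$, $|z_0|\le M$, and the data are $k$-resonant on $Q_r$ with $\kappa=1/(5\sqrt k)$. Then no $\pi$ with $|\pi|_{\rm Lip}\le M$ is an equilibrium on $[T-\delta,T]$.*

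*Proof.* Suppose $\pi$ is such an equilibrium. We may shrink $r$ so that $Mr\le1/8$.

*Step 1. We show that $|p|\le K\delta^{5/9}$ on $[0,\delta]\times Q_{r/2}$.*

By Lemma 3.1(iii), $p(0,z_0)=O(\eta)$. Let $\delta'\in(0,\delta]$ be maximal such that $|p(\tau,z_0)|\le1/4$ on $[0,\delta']$. Then $\pi\ge1/2$ on $[0,\delta']\times Q_r$. By Lemma 3.1(ii), system (3.6) holds classically in the interior of this set. In view of (3.1), its third equation reads

$$p+BH-\alpha BG=O(\delta).$$

Integrate this against a mollifier $\varphi_h$ of radius $h\ge\delta$, centred at $z$ and supported in $Q_r$. Since $\pi$ is Lipschitz,

$$\int\varphi_h\,\pi H_{xx}=\int\big[(\varphi_h)_{xx}\pi+(\varphi_h)_x\pi_x\big]H-\int\varphi_h\,\pi_xH_x.$$

The term $H_{xy}$ is treated by two integrations by parts as well. After one integration by parts, the term $\alpha BG$ contributes $O(k\eta)$. We obtain

$$|p(\tau,z)|\le K\Big(h+h^{-2}\sup_{|z'-z|\le h}|H(\tau,z')|\Big). \tag{3.13}$$

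Use $|H|\le K\delta$ and $h=\delta^{1/3}$. This gives $|p|\le K\delta^{1/3}$ on $Q_{7r/8}$, and hence $\delta'=\delta$.

Next, (3.1) implies

$$H=\mathbb E\int_t^T\big(\tfrac12p^2-\beta\pi\big)(s,Z(s))\,ds+O(\tau^2).$$

Starting in $Q_{3r/4}$, the state leaves $Q_{7r/8}$ within time $\delta$ with negligible probability. So $|H|\le K\delta^{5/3}$ on $Q_{3r/4}$. Now (3.13) with $h=\delta^{5/9}$ proves the claim.

The functions $G,H$ have bounded gradients. After multiplication by a spatial cutoff, each solves a uniformly parabolic equation with continuous coefficients, bounded right side and zero initial and boundary data. By the $L^l$ theory [11, Chapter IV, §9], they belong to $W^{1,2}_2((0,\delta)\times Q_{r/2})$.

*Step 2. A linear estimate.* Introduce the pointwise quantities

$$\langle u\rangle=k|u|+k^{1/2}|Du|+|u_x|+k^{-1/2}|Du_x|+k^{-1}|u_{xx}|,$$

$$[V]=|p|+\langle G\rangle+k^{1/2}\langle H\rangle,\qquad |f|_*=|f_1|+k^{1/2}|f_2|+|f_3|.$$

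In this step $V=(G,H,p)$ is any triple with compact support in $z$, with $p\in L^2$, and with $G,H\in W^{1,2}_2$ vanishing at $\tau=0$ and $\tau=\delta$. We claim that

$$\big\|[V]\big\|\le K(k\delta)^2\,\big\||\mathcal PV|_*\big\|. \tag{3.14}$$

Fix a frequency $\omega$, and take norms in $\tau$ only. Put

$$\varrho^2=k+\xi^2+\omega_1^2/k,\qquad f=\mathcal PV,\qquad E=\big\||\hat f|_*\big\|.$$

The multipliers occurring in $\langle\cdot\rangle$ are bounded by $\varrho^2$. Since $\kappa^2=1/(25k)$, we have $\Lambda+\operatorname{Re}e\ge\varrho^2/K$. The energy inequality for $\partial_\tau+e$ therefore gives

$$\varrho^2\|\hat G\|\le K(\|\hat p\|+\|\hat f_1\|),\qquad \varrho^2\|\hat H\|\le K(\varrho\|\hat G\|+\|\hat f_2\|).$$

The third equation gives

$$\|\hat p\|\le Kk^{1/2}\big(\varrho\|\hat G\|+\varrho^2\|\hat H\|\big)+\|\hat f_3\|.$$

Combining the three inequalities,

$$\|\hat p\|+\varrho^2\|\hat G\|+k^{1/2}\varrho^2\|\hat H\|\le K_1\big(k^{1/2}\varrho\|\hat G\|+E\big).$$

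If $\varrho\ge2K_1k^{1/2}$, the first term on the right is absorbed. Otherwise (3.8) is a system for $(\hat G,k^{1/2}\hat H)$ whose matrix has norm at most $Kk$. Lemma 3.4 then gives $k\|\hat G\|\le K(k\delta)^2E$. Plancherel's theorem yields (3.14).

*Step 3. The remainder is small.* Return to the equilibrium. By Step 1 and (3.1), on $[0,\delta]\times Q_{r/2}$ the $p$-component of $R$ and the gradient of its $G$-component are bounded by $k^{-1/2}k^{-1/20}$. Inspecting (3.7) term by term, we get

$$|\mathcal N^0(R)|_*\le Kk^{-1/20}[R].$$

Since $|\mathbf j|\le Kk[R]$, the first inequality in (3.11) gives

$$|F|_*\le Kk^{-1/20}[R]+k^c\eta^2. \tag{3.15}$$

Let $\chi=\chi_0(\tau)\chi_1(z)^{16N+2}$, with cutoffs taking values in $[0,1]$. Here $\chi_1$ is supported in $Q_{r/2}$ and equals one on $Q_{r/4}$, while $\chi_0$ equals one on $[0,\delta/2]$ and vanishes near $\delta$. Distinguishing whether $\chi_1\ge k^{-1/8}$ or not, we see that

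$$|\nabla\chi|+|\nabla^2\chi|\le K(k^{1/4}\chi+\eta^2).$$

In $[\chi R]$ and $|\mathcal P(\chi R)|_*$, every term with a spatial derivative of $\chi$ is bounded by $Kk^{-1/2}(|\nabla\chi|+|\nabla^2\chi|)[R]$. Such terms contain only first derivatives of the unknowns, and these are bounded. Hence

$$\big|[\chi R]-\chi[R]\big|+|\mathcal P(\chi R)-\chi F|_*\le Kk^{-1/4}\chi[R]+k^c(\eta^2+|\chi_\tau|).$$

The weighted norm of $\chi_\tau$ is negligible. Apply (3.14) to $\chi R$ and use (3.15):

$$\big\|\chi[R]\big\|\le K(\log k)^4k^{-1/20}\big\|\chi[R]\big\|+k^c\eta^2.$$

The left side is finite by Step 1, so the first term on the right can be absorbed. Therefore $\|\mathbf j\|\le k^c\eta^2$ on $(0,\delta/2)\times Q_{r/4}$. This contradicts Lemma 3.3. ∎

*Proof of Theorem 3.1.* Put $r_j=2^{-j-3}$. Let $\psi_j$ be a smooth cutoff equal to one on $[2^{-j}-r_j,2^{-j}+r_j]$ and supported in the concentric interval of twice the length. These supports are disjoint. Take $N_j=N_0+j$, and let $\eta_j,n_j,\delta_j$ correspond to $N_j$ and to a number $k_j$. Define, with sums over $j\ge j_0$,

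$$\gamma(x)=2+2\sum_j\eta_j\psi_j(x)\cos k_jx,\qquad \theta(y)=1+\sum_j\eta_j\psi_j(y)\cos n_jy,\qquad \kappa(y)=\sum_j\frac{\psi_j(y)}{5\sqrt{k_j}}.$$

Choose $k_j\ge j$ so large that the $j$-th summands have $C^j$ norm at most $2^{-j}$, and that Proposition 3.1 applies with $(N,M,r)=(N_j,j,r_j)$. The data are then smooth. For large $j_0$ they lie in the given neighbourhood.

They are $k_j$-resonant on the square with centre $(2^{-j},2^{-j})$ and half-side $r_j$. If $\pi\in\mathcal U_{\rm Lip}$ were an equilibrium on $[T_0,T]$, then $|\pi|_{\rm Lip}\le j$ and $\delta_j<T-T_0$ for large $j$. Proposition 3.1 excludes this. ∎

**Remark 3.1.** The proof uses (2.3) only near the point $(T,0,0)$. The feedback is allowed to grow linearly at infinity.

### 3.4 Non-existence in the complete market

Now let $\kappa\equiv0$, so that $Y$ is $W$ up to its initial value. The risk premium $\theta(s,Y(s))$ is bounded and has a bounded Malliavin derivative. Hence the market assumptions (H0) and (H3) of [15] hold, with zero interest rate.

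**Theorem 3.2.** *Every $C_b^\infty$-neighbourhood of the classical data contains data $(\gamma(x),\theta(t,y),0)$ with the following property. For every $T_0\in[0,T)$, there is no closed-loop equilibrium on $[T_0,T]$ in $\mathcal U_8$.*

Estimate (3.14) relied on $\kappa>0$. Without it we lose derivatives in the linear estimate, and we recover them by interpolation.

**Proposition 3.2.** *Given $N\ge N_0$ and $M\ge1$, the following holds for all sufficiently large $k$. Suppose $\kappa\equiv0$, $\|\mathrm{data}\|_8\le M$, and the data are $k$-resonant on a square of half-side $L=\eta^{-2}$. Then no $\pi$ with $|\pi|_8\le M$ is an equilibrium on $[T-\delta,T]$.*

*Proof.* Suppose otherwise. By Lemma 3.1, (3.6) holds, and the $z$-derivatives of $V$ up to order eight are bounded by $K$. By Lemma 3.2 the same is true of $R$. Let $U$ denote the first two components of $R$.

*Step 1. The forcing is bounded linearly by $U$.* Fix $\tau$ and a unit square $Q$ inside the resonant square.

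Each monomial of $\mathcal N_3^0(R)$ contains a derivative of $U$. The third row of $\mathcal PR=F$ and (3.11) therefore give

$$|\mathbf j|\le K(|\nabla U|+|\nabla^2U|)+k^c\eta^2.$$

Interpolation between $L^2(Q)$ and $H^8(Q)$ yields

$$\|\mathbf j\|_{L^2(Q)}\le K\|U\|_{L^2(Q)}^{3/4}+k^c\eta^2. \tag{3.16}$$

Since $\mathbf j$ is bounded in $H^6(Q)$, a second interpolation gives

$$\|\mathbf j\|_{H^2(Q)}\le K\|\mathbf j\|_{L^2(Q)}^{2/3}\le K\|U\|_{L^2(Q)}^{1/2}+k^c\eta^{4/3}.$$

The space $H^2(Q)$ is an algebra, and $\mathcal N$ has no constant or linear terms. Thus

$$\|F\|_{H^2(Q)}\le K\big(k^c\eta+\|\mathbf j\|_{H^2(Q)}\big)^2+K\eta^3\le K\|U\|_{L^2(Q)}+k^c\eta^2. \tag{3.17}$$

*Step 2. The remainder is small on some unit square.* Let $\chi=\chi_0(\tau)\chi_1((z-z_0)/L)$. Here $z_0$ is the centre of the resonant square and $\chi_0$ is as before. The cutoff $\chi_1$ is supported in $(-\frac12,\frac12)^2$ and equals one on $(-\frac14,\frac14)^2$.

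The matrix of (3.8) has norm at most $K(1+|\omega|^2)$. Lemma 3.4 and Plancherel's theorem give

$$\|\chi U\|\le K\delta\,\Big\|\,\|\mathcal P(\chi R)\|_{H^2(\mathbb R^2)}\Big\|,$$

where the outer norm on the right is the weighted norm in $\tau$.

The spatial derivatives of $\chi$ are $O(1/L)=O(\eta^2)$. So $\chi$ is constant on each unit square up to $O(\eta^2)$. By (3.17) and the bounds on $R$,

$$\|\mathcal P(\chi R)\|_{H^2(Q)}\le K\|\chi U\|_{L^2(Q)}+k^c\eta^2+K|\chi_0'|.$$

The last term has negligible weighted norm. Square this inequality and sum over the $O(L^2)$ unit squares of a grid that meet the support of $\chi$. We obtain

$$\|\chi U\|\le K\delta\big(\|\chi U\|+Lk^c\eta^2\big).$$

Since $\delta\to0$, it follows that $\|\chi U\|\le Lk^c\eta^2$.

There are at least $L^2/K$ grid squares on which the spatial cutoff equals one. For one of them, $\|U\|\le k^c\eta^2$ on $(0,\delta/2)\times Q$. By (3.16) and Hölder's inequality in $\tau$, we have $\|\mathbf j\|\le k^c\eta^{3/2}$ on that set. This contradicts Lemma 3.3. ∎

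*Proof of Theorem 3.2.* Let $a:[0,\infty)\to[0,1]$ be smooth, with $a=0$ on $[0,1]$ and $a=1$ on $[2,\infty)$. Take $N_j=N_0+3j$. Let $\psi_j$ have disjoint supports and equal one on an interval of length $2\eta_j^{-2}$, with transitions of a fixed shape and unit length. Define, with sums over $j\ge j_0\ge8$,

$$\gamma(x)=2+2\sum_j\eta_j\psi_j(x)\cos k_jx,\qquad \theta(t,y)=1+\sum_j\eta_j\,a\big(k_j^3(T-t)\big)\cos n_jy.$$

Choose the increasing sequence $k_j$ inductively, so large that the following hold.

- Proposition 3.2 applies with $(N,M)=(N_j,j)$.
- The $j$-th summands have $C^j$ norm at most $2^{-j}$.
- For $j>j_0$, we have $\delta_j\le k_{j-1}^{-3}$ and $\eta_jk_j^2\le2^{-j}\eta_{j-1}^3$.

The data are smooth, and for large $j_0$ they lie in the given neighbourhood.

For $\tau\le\delta_j$, the summands of $\theta$ with index below $j$ vanish. Those with index above $j$ form an admissible remainder $\beta'$. Hence the data are $k_j$-resonant on a square of half-side $\eta_j^{-2}$. An equilibrium in $\mathcal U_8$ would contradict Proposition 3.2 for large $j$. ∎

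**Remark 3.2.** In this example the perturbations of $\gamma$ move off to infinity. That can be avoided if $\gamma$ may also depend on $t$, which affects neither Lemma 3.1(i)–(ii) nor Proposition 3.2. Replace $\psi_j(x)$ by $a(k_j^3(T-t))$, and take each $k_j$ to be a perfect square. The same proof then gives an example that is $2\pi$-periodic in both state variables.

**Remark 3.3.** The propositions also apply to the trigonometric data

$$\gamma=2+2k^{-N}\cos kx,\qquad \theta=1+k^{-N}\cos ny,\qquad \kappa=1/(5\sqrt k),$$

which tend to the classical data in $C^{N-1}$. Here the correlation is constant and less than one. Yet any equilibria $\pi_k$ on $[T-\delta,T]$ must satisfy $|\pi_k|_{\rm Lip}\to\infty$, although $\delta\to0$. With $\kappa=0$, the same holds for $|\pi_k|_8$.

### 3.5 Cases in which equilibria exist

The last result shows that both perturbations are needed, and that the failure is specific to the closed-loop notion. Part (a) is known; it is the solution of [1, 15] in the present notation.

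**Theorem 3.3.** *Let (H0) hold.*

*(a) If $\gamma$ is constant, there is a closed-loop equilibrium on $[0,T]$ that belongs to every $\mathcal U_j$.*

*(b) The same is true if $\theta\equiv1$ and $\gamma$ is close enough to $2$ in $C^1$. It is also true if $\kappa$ is a positive constant and $(\gamma,\theta)$ is close enough to $(2,1)$ in $C^1$. The required closeness depends on $T$ and, in the second case, on $\kappa$.*

*(c) If $\|\gamma'\|_\infty$ is small enough in terms of $T$ and $\|\theta\|_\infty$, there is an open-loop equilibrium from every initial state.*

*Proof.* (a) Let $m(\tau,y)$ be the bounded smooth solution of

$$m_\tau=\tfrac12(1+\kappa^2)m_{yy}-\theta m_y+\tfrac12\gamma\theta^2,\qquad m(0,\cdot)=0.$$

Put $\pi=\gamma\theta/2-m_y$. Then $g=x+m$, the variance $q$ does not depend on $x$, and (3.3) equals $\nu^2$.

(b) In the first case we work with functions of $(\tau,x)$ only. In both cases, eliminating $p$ from $\mathcal PV=f$ gives a system with triangular principal part. Both diagonal entries are $\frac12(D^2+\kappa^2\partial_{yy})$, which is uniformly elliptic in the variables present.

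By Schauder theory for parabolic systems [11, Chapter VII, §10], the Cauchy problem on $[0,T]$ is uniquely solvable in parabolic Hölder spaces. That is, $\mathcal P$ is an isomorphism from the triples with $G,H\in C^{5/4,5/2}$ vanishing at $\tau=0$ and $p\in C^{1/4,1/2}$ onto $(C^{1/4,1/2})^3$. The implicit function theorem now gives a small solution of (3.6), depending smoothly on $(\alpha,\beta)$.

By local uniqueness, this solution map commutes with translations in $z$. Translates of smooth data depend smoothly on the translation, so all $z$-derivatives of $p$ are bounded and continuous. Itô's formula identifies the corresponding $g,q$ with the mean and variance under $\pi=1+p$. In (3.3), the coefficient of $\nu$ vanishes and that of $\nu^2$ is close to one.

(c) Given a continuous adapted process $X$, put $\Sigma=\theta(s,Y)\gamma(X)/2$. Solve the linear backward equation

$$dm=-\theta(\Sigma-\Delta)\,ds+\Delta\,dW+\bar\Delta\,d\bar W,\qquad m(T)=0.$$

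Let $X'$ be the wealth generated by $u=\Sigma-\Delta$. By the standard $L^2$ estimates, the map $X\mapsto X'$ has Lipschitz constant at most $K\|\gamma'\|_\infty$ in the norm $(\mathbb E\sup|X|^2)^{1/2}$. So it has a fixed point. There,

$$d(X+m)=\Sigma\,dW+\bar\Delta\,d\bar W.$$

An open-loop deviation adds $\nu A_\varepsilon$ to $X(T)$, where $A_\varepsilon=\int_t^{t+\varepsilon}(\theta\,ds+dW)$. The processes $\theta$ and $\Sigma$ are bounded and continuous. Hence

$$\operatorname{Cov}_t(X(T),A_\varepsilon)=\varepsilon\Sigma(t)+o(\varepsilon),\qquad \mathbb E_tA_\varepsilon=\varepsilon\theta(t,Y(t))+o(\varepsilon),\qquad \operatorname{Var}_tA_\varepsilon=\varepsilon+o(\varepsilon).$$

The cost therefore changes by $\varepsilon\nu^2+o(\varepsilon)$. ∎

The data in Theorems 3.1 and 3.2 can be taken as close to the classical data as we wish. So they can be chosen such that (c) applies to them, (a) applies after replacing $\gamma$ by $2$, and (b) applies after replacing $\theta$ by $1$.

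## 4 Concluding remark

Near the classical mean-variance problem, random coefficients and wealth-dependent risk aversion each admit a smooth closed-loop equilibrium. Together they may admit no regular Markov one, on any horizon. In particular, no short-time or small-data theorem can produce an equilibrium in $\mathcal U_8$ for all smooth data of the complete market. The affine theory of [15] avoids the instability because it involves no nonzero wealth frequency.

Several questions remain open. We have not treated feedbacks that depend on the path of the noise, or feedbacks that are not uniformly Lipschitz in the state. In the complete market we do not know whether $\mathcal U_8$ can be replaced by $\mathcal U_{\rm Lip}$. Our counterexamples are smooth but not analytic, and we do not know whether non-existence is generic. Since the growth rate of the unstable mode is linear in the wealth frequency, analytic data are the natural place to look for a positive theory.
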